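\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[UKenglish]{babel}
\usepackage{amssymb, amsmath, amsthm, mathtools, bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\pb}{\bm{p}}
\newcommand{\qb}{\bm{q}}
\newcommand{\rb}{\bm{r}}
\newcommand{\fb}{\bm{f}}
\newcommand{\ssb}{\bm{s}}
\newcommand{\pib}{\bm{\pi}}
\newcommand{\phib}{\bm{\varphi}}
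\newcommand{\auction}{\mathcal{A}}
\newcommand{\market}{\mathcal{M}}

\begin{document}

\title{Solving the Arctic Product-Mix Auction with\\ Piecewise-Quadratic Costs and Supply Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldwin, Klemperer and Lock showed that Arctic product-mix auctions with separable convex piecewise-linear costs can be solved in strongly polynomial time. We extend this to convex piecewise-quadratic costs and, more generally, to supply curves that are piecewise polynomial in price, of any degree. The auctioneer may also convert assets into one another at fixed rates along capacitated links, so its costs need not be separable across goods. Equilibria can now be irrational. Our strongly polynomial algorithm uses only rational arithmetic and returns exact algebraic numbers. It rests on a reduction, valid for any continuous nondecreasing convex cost of issuing each asset, to polynomially many one-good auctions. With separable cubic costs, equilibrium prices can have exponential algebraic degree.
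\end{abstract}

\section{Introduction}
\label{section:introduction}

In an Arctic product-mix auction, bidders with fixed budgets bid for several substitute assets at once, and the auctioneer states how much of each it is prepared to issue at different prices. \citet{Klemperer2018} designed the auction for Iceland's exit from capital controls, and it has since been proposed as a way to restructure sovereign debt.\footnote{See \citet{BKL2026} and \citet{GLV2026} for the history and the applications.} In both applications the auctioneer's supply schedules are an essential part of the design, so it matters which schedules can be handled exactly and efficiently.

The first algorithm for the auction enumerates candidate prices and is exponential in the number of goods \citep{Fichtl2022}. For fixed supplies, \citet{GTV2026} gave a strongly polynomial algorithm, building on that of \citet{Orlin2010} for Fisher markets.\footnote{An algorithm is strongly polynomial if its number of additions, subtractions, multiplications, divisions and comparisons is polynomial in the number of input numbers, and all the numbers it computes have encoding length polynomial in that of the input. Taking roots is not a permitted operation.} \citet{GLV2026} gave a polynomial algorithm for separable convex piecewise-linear costs. The main result of \citet{BKL2026} is a strongly polynomial algorithm for these costs. They make each step of a supply schedule into a good of its own, and represent the auctioneer by additional bids.

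That reduction needs each supply schedule to be a staircase, and it needs the goods to be supplied independently. It does not cover an upward-sloping straight line, which is the supply curve of a quadratic cost. Suppose that $y\leq2$ units of a single good cost $y^2/2$, and that a single bidder has budget $2$ and value $2$. The equilibrium price is $\sqrt2$. By contrast, an auction with staircase schedules and rational data always has a rational equilibrium \citep{GLV2026}.

Our main contribution is a strongly polynomial algorithm for supply curves that are piecewise polynomial in price (Theorem~\ref{theorem:main}). The degree $d$ of the pieces is part of the input. Piecewise-linear costs are the case $d=0$, and piecewise-quadratic costs are the case $d=1$. The algorithm returns an exact competitive equilibrium whose prices and quantities are algebraic numbers of degree at most $d+1$.\footnote{An algebraic number is reported by a defining polynomial and an isolating interval. There is therefore no conflict with the lower bounds of \citet{Hochbaum1994}, which concern numerical approximation of the optima of nonlinear problems.} We know of no earlier strongly polynomial algorithm even for separable quadratic costs.

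The same theorem allows the auctioneer a \emph{supply network}. It issues assets at convex costs, and can then convert them into one another at fixed rates, subject to capacities. A debtor can, for example, attach a convex cost to its total issuance, weight each bond by its face value, and cap each bond, each currency, and each maturity within a currency. Such a cost is not separable across goods. Conversion itself carries no charge in this model.

Our second contribution is the reduction behind the algorithm, which works whatever the shape of the (continuous, nondecreasing, convex) issuing costs. Let $\nu$ be the total number of assets, links and bids. An exact equilibrium can be found with $O(\nu^9\log\nu)$ operations on real numbers and $O(\nu^4\log\nu)$ queries, each of which reads a supply curve at one price or clears a uniform-price auction for \emph{one} good (Corollary~\ref{corollary:oracle}). We have not optimised these exponents, and claim no speed-up for piecewise-linear costs.

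The reduction first writes the auction as a ``conversion market'', a network with gains in which every node has a net supply curve. It then repeatedly finds an arc whose two ends have equilibrium prices in a known ratio, and merges those ends. To find the arc, it computes how much each pair of nodes would trade in isolation. These ``bilateral volumes'' determine a polynomial-size grid of quantities for each node, and we keep an upper bound from this grid on each node's equilibrium supply. A test with fixed quantities then either lowers one of the bounds or identifies the arc. Every number in this process depends on a bounded number of one-good auctions, and only the identity of the arc is carried forward. So algebraic degrees do not accumulate, which is what permits an exact implementation in rational arithmetic.

The closest techniques come from network flows. Contracting an arc that carries abundant flow is due to \citet{Orlin1993}, and was extended to networks with gains by \citet{Vegh2017}. Our fixed-quantity test adapts the idea of \citet{OlverVegh2020} of moving whole units of value along tight arcs. \citet{Vegh2016} gives a general oracle framework for separable convex flows, which is the nearest precedent for our reduction. It treats networks without gains, and its strongly polynomial implementations are for problems with rational solutions. For general nonlinear flows with gains, the algorithms of \citet{Vegh2014} and \citet{JLSZ2026} are approximate, and their running times depend on the numerical data. The new ingredients here are the grid of bilateral volumes and the rule for descending it.\footnote{Linear programming has recently been shown to be strongly polynomial; see \citet{LTF2026}, who improve the first such algorithm, due to OpenAI. See also \citet{CLM2026} on separable quadratic programs. These problems too have rational solutions, and we do not use these results.}

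Finally, we show that quadratic costs are as far as one can go with exact output of this kind. With separable cubic costs, equilibrium prices can have algebraic degree exponential in the number of goods (Proposition~\ref{proposition:cubic}).

Section~\ref{section:model} defines the auction and the conversion market, and Section~\ref{section:to-market} reduces the first to the second. Section~\ref{section:to-one-good} reduces conversion markets to one-good auctions. Section~\ref{section:strong} gives the strongly polynomial implementation, and Section~\ref{section:degree} studies algebraic degree.

\section{The Arctic Product-Mix Auction}
\label{section:model}

There are goods $[n]\coloneqq\{1,\ldots,n\}$ and $m$ bids. Bid $j$ is a pair $(\beta^j;\rb^j)$ of a budget and a vector of non-negative values. At prices $\pb>\bm0$ it \emph{demands} the bundles $\xb\in\R^n_{\geq0}$ that maximise $(\rb^j-\pb)\cdot\xb$ subject to $\pb\cdot\xb\leq\beta^j$. As in \citet{BKL2026}, we discard bids and goods that cannot trade.

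\begin{assumption}
\label{assumption:bids}
Every bid has a positive budget and a positive value for some good, and every good has positive value to some bid.
\end{assumption}

The auctioneer has a set $N\supseteq[n]$ of \emph{assets} and a set $A$ of \emph{links}. It can issue $z_v\in[0,\bar z_v]$ units of asset $v$ at cost $C_v(z_v)$, where $0\leq\bar z_v<\infty$ and $C_v$ is continuous, nondecreasing and convex. A link $a=(v,w)$ between distinct assets has a rate $g_a>0$ and a finite capacity $u_a>0$. It turns any $h_a\in[0,u_a]$ units of $v$ into $g_ah_a$ units of $w$. A \emph{plan} $(\bm z,\bm h)$ has net outputs
\[
o_v\coloneqq z_v+\sum_{a\text{ into }v}g_ah_a-\sum_{a\text{ out of }v}h_a .
\]
It \emph{delivers} the bundle $\yb\in\R^n_{\geq0}$ if $o_v\geq y_v$ for all $v\in N$, where $y_v\coloneqq0$ for $v\notin[n]$. The cost $C(\yb)$ is the least value of $\sum_vC_v(z_v)$ over the plans that deliver $\yb$, and is $\infty$ if there are none. Separable costs are the case $N=[n]$, $A=\emptyset$.

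A \emph{competitive equilibrium} is a vector $\pb>\bm0$ of prices for the goods, and a demanded bundle $\xb^j$ for each bid, such that $\yb=\sum_j\xb^j$ maximises the auctioneer's profit $\pb\cdot\yb-C(\yb)$.

Let $\Pi_v(t)\coloneqq\max\{tz-C_v(z)\mid 0\leq z\leq\bar z_v\}$. This function is convex and nondecreasing. Its subdifferential $Z_v(t)$ is the interval of maximisers, and we call $Z_v$ the \emph{supply curve} of $v$. The supply curve is \emph{piecewise polynomial of degree $d$} if finitely many rational breakpoints divide $(0,\infty)$ into open intervals, on each of which $Z_v$ is a polynomial of degree at most $d$ with rational coefficients. Jumps at the breakpoints are allowed. Such a curve is specified by its breakpoints and $d+1$ coefficients per piece.

\begin{observation}
\label{observation:quadratic}
If $C_v$ is piecewise quadratic with rational data, then $Z_v$ is piecewise polynomial of degree $1$, and is obtained with a constant number of operations per piece. If $C_v$ is piecewise linear, the degree is $0$.
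\end{observation}
\begin{proof}
The graph of $Z_v$ is the graph of the marginal cost with its axes exchanged.
\end{proof}

We write $x^+\coloneqq\max\{x,0\}$ and $x^-\coloneqq\max\{-x,0\}$.

\subsection{The Conversion Market}

A \emph{curve} is the subdifferential $S=\partial F$ of a closed convex function $F\colon\R\to\R\cup\{\infty\}$ whose domain is $[0,P]$ or $(0,P]$ for some finite \emph{ceiling} $P>0$. We read $S(t)$ as the set of net quantities supplied at price $t$. We use the following standard properties \citep[Sections 23 and 24]{Rockafellar1970}.
\begin{itemize}
\item Curves are monotone: if $q\in S(t)$, $q'\in S(t')$ and $t<t'$, then $q\leq q'$.
\item Each $S(t)$ is a closed interval. If non-empty, it is unbounded below exactly when $t=0$, and unbounded above exactly when $t=P$.
\item For every $q\in\R$, the set $S^{-1}(q)\coloneqq\{t\mid q\in S(t)\}$ is a non-empty compact interval.
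\item For curves $S_v=\partial F_v$ and weights $\omega_v>0$, the \emph{merged curve} $\sum_v\omega_vS_v(\omega_vt)$ is the curve of $\sum_vF_v(\omega_vt)$.
\end{itemize}

A \emph{conversion market} is a directed graph $(V,E)$ with a curve $S_v=\partial F_v$ at each node and a gain $\gamma_e>0$ on each arc. The gain of a path or cycle is the product of the gains of its arcs, and we require that no cycle has gain greater than $1$. There are no loops, and there is at most one arc from any node to any other. For $v\neq w$, let $\Gamma_{vw}$ be the largest gain of a path from $v$ to $w$, or $0$ if there is no such path.

Prices $\pb\in\R^V_{\geq0}$ are \emph{feasible} if $p_v\geq\gamma_ep_w$ for every arc $e=(v,w)$. The arc is \emph{$\pb$-tight} if equality holds. A flow $\fb\in\R^E_{\geq0}$ has net supplies
\[
s_v\coloneqq\sum_{e\text{ out of }v}f_e-\sum_{e\text{ into }v}\gamma_ef_e .
\]
The pair $(\pb,\fb)$ is an \emph{equilibrium} if $\pb$ is feasible, $\fb$ is positive only on $\pb$-tight arcs, and $s_v\in S_v(p_v)$ for every $v$.

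\begin{observation}
\label{observation:program}
An equilibrium exists. The equilibrium price vectors are the minimisers of $\sum_vF_v(p_v)$ over feasible $\pb$, and any equilibrium flow forms an equilibrium with any of them.
\end{observation}
\begin{proof}
For small $\varepsilon>0$, the prices $p_v=\varepsilon\max\{1,\max_w\Gamma_{vw}\}$ are feasible and lie in the interior of the objective's domain. The objective is closed and has bounded domain, so its minimum is attained. The equilibrium conditions are the Kuhn--Tucker conditions, with $\fb$ as the multipliers. The claims now follow from \citet[Theorems 28.2 and 28.3]{Rockafellar1970}.
\end{proof}

We access the curves by two kinds of \emph{query}. A \emph{supply query} returns the endpoints of $S_v(t)$ for given $v$ and $t$. A \emph{one-good auction} takes a set of nodes, positive weights for them, and a quantity $q$. It returns the lowest clearing price $\min S^{-1}(q)$ of their merged curve $S$.

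\section{Reducing the Auction to a Conversion Market}
\label{section:to-market}

We give each asset, link and bid its own node. A bid's node buys value, so its price is the amount the bid pays per unit of value. A link's capacity is removed by a standard device \citep[see, e.g.,][]{Vegh2017}. The head of the link is credited with the output from running it at capacity, and must hand back whatever the tail does not fund.

\subsection{The Reduction}

Let $\auction$ be an auction. Put $R\coloneqq\max_{i,j}r^j_i$, let $G$ be the largest of $2$ and the rates $g_a$, and put $P\coloneqq RG^{|N|+1}$. Let $U_v\coloneqq\sum_{a\text{ into }v}g_au_a$. The conversion market $\market$ has the following nodes and arcs.
\begin{itemize}
\item Each asset $v$ is a node, with $F_v(t)=\Pi_v(t)+U_vt$ on $[0,P]$.
\item Each link $a=(v,w)$ is a node, with $F_a(t)=-u_at$ on $[0,2P]$. There is an arc $(v,a)$ of gain $1$ and an arc $(w,a)$ of gain $1/g_a$.
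\item Each bid $j$ is a node, with $F_j(t)=\beta^j(-\log t)^+$ on $(0,2P/\max_ir^j_i]$. There is an arc $(i,j)$ of gain $r^j_i$ for each good $i$ with $r^j_i>0$.
\end{itemize}
The graph has $|N|+|A|+m$ nodes and no directed cycles. Since asset prices are at most $P$, feasibility keeps the prices of links and bids strictly below their ceilings. Below its ceiling, $S_j(t)$ is $\{-\beta^j/t\}$ for $t<1$, is $[-\beta^j,0]$ for $t=1$, and is $\{0\}$ for $t>1$.

The name ``one-good auction'' can be taken literally in $\market$. In a merged curve, bid $j$ contributes the demand of the one-good Arctic bid $(\beta^j;1/\omega_j)$, each asset contributes its supply curve in rescaled units, and the remaining terms are a fixed quantity. The query asks where supply meets demand, subject to a price ceiling.

\subsection{Recovering a solution for the auction}

A curve offers unlimited supply at its ceiling, so we first check that this artificial supply is never used. The function $\Psi$ in the proof is a version of the dual Eisenberg--Gale objective \citep[cf.][]{Cole2017}.

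\begin{lemma}
\label{lemma:ceiling}
In every equilibrium of $\market$, each asset $v$ satisfies $(s_v-U_v)^+\in Z_v(p_v)$, and $s_v\geq U_v$ if $p_v>0$.
\end{lemma}
\begin{proof}
Minimising $\sum F_v$ over the prices of links and bids leaves the following function of the asset prices $\pb\in[0,P]^N$:
\[
\Psi(\pb)=\sum_{v\in N}\Pi_v(p_v)+\sum_{a=(v,w)\in A}u_a(g_ap_w-p_v)^++\sum_{j}\beta^j\Bigl(\log\max_i\frac{r^j_i}{p_i}\Bigr)^+ .
\]
It is infinite if some good has price zero. Take a minimiser $\pb'$ of $\Psi$ with least coordinate sum, and suppose that some coordinate equals $P$. Then one of the $|N|$ intervals $(RG^k,RG^{k+1}]$, $0\leq k<|N|$, contains no coordinate. Let $H$ be the set of assets priced above this interval, and multiply their prices by a common factor slightly below $1$.

No term $\Pi_v$ increases. The bids' terms are unchanged, since goods in $H$ cost more than $R$. The term of a link with head in $H$ does not increase. A link $a=(v,w)$ with $v\in H$ and $w\notin H$ has $g_ap'_w\leq RG^{k+1}<p'_v$, so its term remains zero. This contradicts the choice of $\pb'$. Hence all coordinates of $\pb'$ are below $P$.

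Now take any equilibrium $(\pb,\fb)$. If $0<p_v<P$, then $s_v-U_v\in Z_v(p_v)$ by definition. If $p_v=P$, Observation~\ref{observation:program} gives $s_v\in S_v(p'_v)\cap S_v(P)$, so monotonicity forces $s_v=\min S_v(P)=U_v+\min Z_v(P)$. If $p_v=0$, then $s_v-U_v\leq\max Z_v(0)$, and $0\in Z_v(0)$ because $C_v$ is nondecreasing.
\end{proof}

\begin{proposition}
\label{proposition:recovery}
Let $(\pb,\fb)$ be an equilibrium of $\market$. All goods and bids have positive prices, and the prices of the goods, together with the allocation $x^j_i\coloneqq f_{ij}$ (zero if $r^j_i=0$), form a competitive equilibrium of $\auction$.
\end{proposition}
\begin{proof}
A bid's price $p_j$ lies in the domain of $F_j$, so it is positive. Feasibility and Assumption~\ref{assumption:bids} then make the price of each good positive. In inner products with bundles, we restrict $\pb$ to the goods.

Every bundle $\xb$ that bid $j$ can afford satisfies
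\[
(\rb^j-\pb)\cdot\xb\leq(1/p_j-1)\,\pb\cdot\xb\leq(1/p_j-1)^+\beta^j .
\]
The bundle $\xb^j$ uses only tight arcs, so it makes the first inequality an equality. It costs $-p_js_j$, which is $\beta^j$ if $p_j<1$, at most $\beta^j$ if $p_j=1$, and $0$ if $p_j>1$. So it is affordable and makes the second inequality an equality too. Hence it is demanded.

For the auctioneer, define a plan by $z_v\coloneqq(s_v-U_v)^+$ and $h_a\coloneqq\min\{f_{va},u_a\}$ for $a=(v,w)$. The condition at node $a$ says that $f_{va}+f_{wa}/g_a\geq u_a$, with equality if $p_a>0$. It follows that
\[
h_a\leq f_{va}\qquad\text{and}\qquad g_ah_a\geq g_au_a-f_{wa}.
\]
The first is an equality if $p_v>0$, since then either $f_{va}=0$ or $p_a=p_v>0$. The second is an equality if $p_w>0$, since then either $f_{wa}=0$ or $p_a=g_ap_w>0$. Summing over the links at an asset and using Lemma~\ref{lemma:ceiling}, we get $o_v\geq y_v$ for $\yb=\sum_j\xb^j$, with equality if $p_v>0$.

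The profit from any plan and any bundle that it delivers is at most
\[
\sum_{v\in N}\bigl(p_vo_v-C_v(z_v)\bigr)=\sum_{v\in N}\bigl(p_vz_v-C_v(z_v)\bigr)+\sum_{a=(v,w)\in A}(g_ap_w-p_v)h_a ,
\]
and we have just shown that our plan and $\yb$ attain this expression. Our plan also maximises each term on the right. For assets this is Lemma~\ref{lemma:ceiling}. If $g_ap_w>p_v$, then $(w,a)$ is not tight, so $h_a=u_a$. If $g_ap_w<p_v$, then $(v,a)$ is not tight, so $h_a=0$. Hence $\yb$ maximises profit.
\end{proof}

\section{Reducing from Conversion Markets to One-Good Auctions}
\label{section:to-one-good}

Fix a conversion market with $\nu$ nodes. We describe a procedure that either finds equilibrium prices or finds an arc that is tight in some equilibrium. In the second case we contract the arc and start again. We first define the quantities that the procedure examines, then state it, and then prove it correct.

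\subsection{Bilateral volumes}

Write $S_v^{-1}(0)=[\underline p_v,\overline p_v]$ for the prices at which $v$ is content not to trade. Suppose that $\Gamma_{vw}>0$, and let $v$ sell to $w$ along the best path, with all other nodes absent. Let $t$ be the least price with $0\in\Gamma_{vw}S_v(\Gamma_{vw}t)+S_w(t)$. The amounts that $w$ can receive at this price form the interval
\[
I\coloneqq\Gamma_{vw}S_v(\Gamma_{vw}t)\cap\bigl(-S_w(t)\bigr),
\]
which is non-empty, closed and bounded below. The \emph{bilateral volume} is $\theta_{vw}\coloneqq(\min I)^+$. It is found with one one-good auction and two supply queries. Let $\Theta_w\coloneqq\max_v\theta_{vw}$, with $\Theta_w\coloneqq0$ if no other node has a path to $w$.

\begin{lemma}
\label{lemma:bilateral}
Let $\Gamma\coloneqq\Gamma_{vw}>0$, and let $x\in S_v(t_v)$ and $y\in S_w(t_w)$.
\begin{enumerate}[label=(\roman*)]
\item If $t_v\geq\Gamma t_w$, then $\theta_{vw}\leq\max\{0,\Gamma x,-y\}$.
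\item If $t_v<\Gamma t_w$, then $\theta_{vw}\geq\min\{\Gamma x,-y\}$.
\item If $\theta_{vw}=0$, then $\overline p_v\geq\Gamma\underline p_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau\coloneqq\min I$, so that $\tau/\Gamma\in S_v(\Gamma t)$ and $-\tau\in S_w(t)$.

For (i), suppose that $\tau>\max\{\Gamma x,-y\}$. Monotonicity gives $t_v\leq\Gamma t\leq\Gamma t_w$, so both are equalities. Then $\max\{\Gamma x,-y\}$ lies in $I$, contradicting the minimality of $\tau$. For (ii), either $t_v<\Gamma t$, which gives $\tau\geq\Gamma x$, or $t<t_w$, which gives $\tau\geq-y$. For (iii), $\tau\leq0$ implies both $\Gamma t\leq\overline p_v$ and $t\geq\underline p_w$.
\end{proof}

\begin{observation}
\label{observation:no-trade}
If $\Theta_w=0$ for all $w$, then the prices $p_v\coloneqq\max\{\underline p_v,\max_w\Gamma_{vw}\underline p_w\}$ and the zero flow form an equilibrium.
\end{observation}
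\begin{proof}
The prices are feasible because no cycle has gain above $1$, and $p_v\in[\underline p_v,\overline p_v]$ by Lemma~\ref{lemma:bilateral}(iii).
\end{proof}

The first part of the next lemma is the usual path decomposition of a flow with gains. The second part says that the equilibrium supply within reach of $w$ is at least $\Theta_w$. This is why quantities far below $\Theta_w$ will turn out to be negligible.

\begin{lemma}
\label{lemma:paths}
Let $(\pb,\fb)$ be an equilibrium. There are numbers $\sigma_{vw}\geq0$ for $v\neq w$, positive only if $\fb$ is positive along some path from $v$ to $w$, such that
\[
\sum_w\sigma_{vw}\leq s_v^+\quad\text{for all }v,\qquad\sum_v\Gamma_{vw}\sigma_{vw}\geq s_w^-\quad\text{for all }w.
\]
Moreover, every node $w$ satisfies
\begin{equation}
\label{eq:reach}
\Theta_w\leq\sum_{v\neq w}\Gamma_{vw}s_v^+ .
\end{equation}
\end{lemma}
\begin{proof}
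Suppose that $s_w<0$. Let $X$ be the set of nodes with a path to $w$ in the support of $\fb$, and let $c_v$ be the largest gain of such a path from $v$, with $c_w=1$. No flow enters $X$, and $c_v\geq\gamma_ec_{v'}$ on every arc $e=(v,v')$ of the support inside $X$. So $\sum_{v\in X}c_vs_v\geq0$, and some $v\in X$ has $s_v>0$. Remove as much flow as possible along a path from $v$ to $w$, keeping $\fb\geq\bm0$, $s_v\geq0$ and $s_w\leq0$, and leaving the other net supplies unchanged. Add the amount removed at $v$ to $\sigma_{vw}$. Each such step makes an arc's flow or a node's net supply zero, so after finitely many steps no net supply is negative. Every path used from $v$ to $w$ has gain at most $\Gamma_{vw}$, which proves the first part.

In particular, $s_w^-$ is at most the right-hand side of \eqref{eq:reach}. Feasibility gives $p_v\geq\Gamma_{vw}p_w$, so $\theta_{vw}\leq\max\{\Gamma_{vw}s_v^+,s_w^-\}$ by Lemma~\ref{lemma:bilateral}(i). This proves \eqref{eq:reach}.
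\end{proof}

\subsection{The Reduction}

Assume from now on that some $\Theta_w$ is positive, so that $\nu\geq2$. Set
\[
\eta\coloneqq\frac1{8\nu},\qquad T\coloneqq4\nu^2,\qquad M\coloneqq(1+\eta)^\kappa,
\]
where $\kappa=O(\nu\log\nu)$ is the least integer for which $M\geq20\nu^3$. The \emph{grid} of node $v$ is
\[
Q_v\coloneqq\{0\}\cup\bigl\{-(1+\eta)^k\Theta_v\bigm| |k|\leq\kappa\bigr\}\cup\bigl\{(1+\eta)^k\Theta_w/\Gamma_{vw}\bigm| |k|\leq\kappa,\ w\neq v,\ \Gamma_{vw}>0\bigr\},
\]
with $k$ ranging over the integers. We maintain \emph{bounds} $\bar q_v\in Q_v\cup\{\infty\}$, initially all infinite, with two properties:
\begin{enumerate}[label=(I\arabic*)]
\item \label{inv:upper} some equilibrium has net supplies $\ssb\leq\bar{\qb}$;
\item \label{inv:lower} $\bar q_w\geq-\nu\Theta_w$ for every $w$.
\end{enumerate}
The \emph{trial quantity} $q_v$ is the largest element of $Q_v$ strictly below $\bar q_v$. If there is none, we put $q_v\coloneqq\bar q_v$. By \ref{inv:lower}, this happens only if $\Theta_v=0$ and $\bar q_v=0$.

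Call $v$ a \emph{seller} if $q_v>0$ and a \emph{buyer} if $q_v<0$. A seller is \emph{close} if $\bar q_v\leq(1+\eta)q_v$. When $\Theta_w>0$ and $\Gamma_{vw}>0$, we say that $v$ is \emph{large for $w$} if $\Gamma_{vw}q_v\geq M\Theta_w$, and \emph{small for $w$} if $\Gamma_{vw}\bar q_v\leq\Theta_w/M$.

\begin{observation}
\label{observation:grid}
Suppose that \ref{inv:upper} and \ref{inv:lower} hold.
\begin{enumerate}[label=(\roman*)]
\item Every buyer $w$ has $\Theta_w>0$, $\bar q_w\leq0$ and $|q_w|\leq(1+\eta)|\bar q_w|+\Theta_w/M\leq2\nu\Theta_w$.
\item If $\Theta_w>0$ and $\Gamma_{vw}>0$, then $v$ is large for $w$, small for $w$, or a close seller.
\item There is at least one seller.
\end{enumerate}
\end{observation}
\begin{proof}
No grid point lies strictly between $q_v$ and $\bar q_v$. This and \ref{inv:lower} give (i). If $v$ is neither large nor small for $w$, then $[q_v,\bar q_v]$ lies between two consecutive points $(1+\eta)^k\Theta_w/\Gamma_{vw}$, which gives (ii). For (iii), take $w$ with $\Theta_w>0$. By \eqref{eq:reach} and \ref{inv:upper}, the nodes with a path to $w$ cannot all be small for $w$, since $\nu<M$. So one of them is a seller, by (ii).
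\end{proof}

We now describe the test of the trial quantities. It takes place on the set $W$ of nodes that can be reached from a seller, including the sellers themselves. No arc leaves $W$. The test keeps a non-negative integer flow $\phib$ on the arcs inside $W$, initially zero. This flow measures value, so gains do not apply to it. Let $b_v$ be its outflow minus its inflow at $v$.

The \emph{residual graph} consists of the arcs inside $W$, together with a reverse arc of gain $1/\gamma_e$ for each arc $e$ with $\varphi_e>0$. The \emph{test prices} are
\begin{equation}
\label{eq:test-prices}
\pi_w\coloneqq\min\Bigl\{\frac{b_v+1}{q_v\,g}\Bigm| v\text{ is a seller and }g\text{ is the gain of a residual path from }v\text{ to }w\Bigr\},\qquad w\in W,
\end{equation}
where the empty path has gain $1$. A seller $v$ is \emph{full} if $\pi_vq_v=b_v+1$. A node $w\in W$ is \emph{short} if $\pi_wq_w<b_w$. The test sends one unit at a time from a full seller to a short node. It \emph{passes} as soon as no node is short, and \emph{fails} if some node is still short after $T$ units have been sent. Algorithm~\ref{algorithm:round} gives the whole procedure.

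\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require A conversion market.
\Ensure Equilibrium prices, or an arc that is tight in some equilibrium.
\State Compute the gains $\Gamma_{vw}$ and the volumes $\theta_{vw}$ and $\Theta_w$.
\If{$\Theta_w=0$ for all $w$}
  \State \Return the prices of Observation~\ref{observation:no-trade}.
\EndIf
\State Construct the grids, and set $\bar q_v\gets\infty$ for all $v$.
\Loop
  \State Determine $\qb$ and $W$, set $\phib\gets\bm0$, and compute $\pib$.
  \While{some node $w$ is short}
    \If{$T$ units have been sent in this test}
      \State \Return an arc $e$ that maximises $\varphi_e$. \Comment{The test fails}
    \EndIf
    \State Send one unit from a full seller to $w$ along a $\pib$-tight residual path.
    \State Cancel undirected cycles in the support of $\phib$, and recompute $\pib$.
  \EndWhile
  \State Let $t_v\gets\min S_v^{-1}(q_v)$ for each $v\in W$. \Comment{The test passes}
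  \State Choose $v^*\in W$ maximising $t_v/\pi_v$, taking a seller if possible.
  \State $\bar q_{v^*}\gets q_{v^*}$.
\EndLoop
\end{algorithmic}
\caption{Finding equilibrium prices or a tight arc}
\label{algorithm:round}
\end{algorithm}

To cancel an undirected cycle, we push flow round it in a direction that decreases some arc, until one of its arcs is empty. This preserves integrality and every $b_v$, and shrinks the support.

\subsection{Correctness}

\begin{lemma}
\label{lemma:test}
Whenever $\pib$ is computed, it is positive and feasible on $W$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The support of $\phib$ is a forest of $\pib$-tight arcs.
\item Every node of $W$ is reached from a full seller by a $\pib$-tight residual path.
\item $b_v$ is non-negative for sellers, non-positive for buyers, and zero for other nodes. Its sum over the sellers is the number of units sent.
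\item Only buyers can be short, and $\pi_vq_v\leq b_v+1$ for all $v\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the residual graph has no cycle of gain above $1$ and that $b_v\geq0$ for all sellers, as is the case initially. Then \eqref{eq:test-prices} defines a positive vector. It is the greatest vector that is feasible for all residual arcs and satisfies $\pi_vq_v\leq b_v+1$ for all sellers. Arcs in the support of $\phib$ are residual in both directions, so they are tight. A seller and path attaining the minimum in \eqref{eq:test-prices} are respectively full and tight, which gives (ii). Parts (iii) and (iv) are immediate when $\phib=\bm0$.

Now send a unit from a full seller $v$ to a short buyer $w$, and cancel cycles. This raises $b_v$ by one and lowers $b_w$ by one, so (iii) is preserved. The new support is a forest of arcs that are tight at the old test prices. The old prices are therefore feasible for the new residual graph, which consequently has no cycle of gain above $1$. They also satisfy the new constraints at the sellers. So the first paragraph applies again, and the new test prices are at least the old ones.

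At the old prices and the new flow we have $\pi_vq_v=b_v$ and $\pi_wq_w<b_w+1$. Raising prices preserves the inequality $\pi_xq_x\geq b_x$ at each seller $x$, and the inequality $\pi_xq_x\leq b_x+1$ at each buyer $x$. This proves (iv).
\end{proof}

To compare the test with an equilibrium $(\pb,\fb)$, we use the ratios $\rho_v\coloneqq p_v/\pi_v$ for $v\in W$. Both price vectors are feasible on $W$, which gives the following.

\begin{observation}
\label{observation:ratios}
Let $e=(v,w)$ be an arc inside $W$. If $e$ is $\pib$-tight, then $\rho_v\geq\rho_w$, with equality exactly when $e$ is also $\pb$-tight. If $f_e>0$, then $\rho_v\leq\rho_w$.
\end{observation}

The next two lemmas show that a test which passes makes progress.

\begin{lemma}
\label{lemma:pass-upper}
If the test passes, then setting $\bar q_{v^*}\gets q_{v^*}$ preserves \ref{inv:upper}.
\end{lemma}
\begin{proof}
Fix the prices $\pb$ of an equilibrium as in \ref{inv:upper}. The equilibrium flows at these prices with $\ssb\leq\bar{\qb}$ form a non-empty polyhedron. Choose one, $\fb$, that minimises $(s_{v^*}-q_{v^*})^+$, and suppose for a contradiction that $s_{v^*}>q_{v^*}$. Monotonicity gives $p_{v^*}\geq t_{v^*}$, so
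\begin{equation}
\label{eq:lambda-mu}
\lambda\coloneqq\max_{v\in W}\rho_v\ \geq\ \rho_{v^*}\ \geq\ \frac{t_{v^*}}{\pi_{v^*}}=\max_{v\in W}\frac{t_v}{\pi_v}\eqqcolon\mu .
\end{equation}

Suppose first that $\lambda=0$. Then $p_v=t_v=0$ throughout $W$, and all arcs inside $W$ are $\pb$-tight. On each such arc $e=(v,w)$, replace $f_e$ by $\varphi_e/\pi_v$. Net supplies outside $W$ are unchanged. The net supply of $v\in W$ becomes at most $b_v/\pi_v$, which is at most $q_v$ since no node is short. It lies in $S_v(0)$, because this interval contains $q_v$ and is unbounded below. The new flow contradicts the choice of $\fb$.

So $\lambda>0$. Choose $y\in W$ with $\rho_y=\lambda$, taking $y=v^*$ if possible. Let $H$ be the graph on $W$ that consists of the $\pib$-tight arcs of the market and the reversals of the arcs inside $W$ that carry $\fb$. Let $X$ be the set of nodes with a path to $y$ in $H$. By Observation~\ref{observation:ratios}, $\rho$ does not increase along arcs of $H$, so $\rho_v=\lambda$ on $X$.

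No arc carrying $\fb$ leaves $X$, and those inside $X$ are $\pb$-tight. Hence $\sum_{v\in X}p_vs_v\leq0$, and so
\[
\sum_{v\in X}\pi_vs_v\leq0 .
\]
No $\pib$-tight arc of the market enters $X$ from $W\setminus X$, so $\sum_{v\in X}b_v$ is the amount of $\phib$ that leaves $X$. If this amount is zero, then no tight residual arc enters $X$, and $X$ contains a full seller by Lemma~\ref{lemma:test}(ii). Since no node is short, we obtain in either case
\[
\sum_{v\in X}\pi_vq_v>0 .
\]

Some $x\in X$ therefore has $s_x<q_x$, and clearly $x\neq v^*$. Monotonicity gives $\lambda\pi_x=p_x\leq t_x\leq\mu\pi_x$. So equality holds here and throughout \eqref{eq:lambda-mu}. In particular, $y=v^*$, $p_x=t_x$ and $p_{v^*}=t_{v^*}$.

Take a path in $H$ from $x$ to $v^*$. It stays in $X$, so the underlying arcs are $\pb$-tight and their ends have positive prices. For each underlying arc $e=(v,w)$, add $\varepsilon/p_v$ to $f_e$ if the path uses $e$ forwards, and subtract $\varepsilon/p_v$ if it uses its reversal. This raises $s_x$, lowers $s_{v^*}$, and changes no other net supply. We have $[s_x,q_x]\subseteq S_x(p_x)$ and $[q_{v^*},s_{v^*}]\subseteq S_{v^*}(p_{v^*})$. So for small $\varepsilon>0$ the result is an equilibrium with $\ssb\leq\bar{\qb}$, again contradicting the choice of $\fb$.
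\end{proof}

\begin{lemma}
\label{lemma:pass-lower}
If the test passes, then $-\nu\Theta_{v^*}\leq q_{v^*}<\bar q_{v^*}$. So the update preserves \ref{inv:lower} and strictly lowers a bound.
\end{lemma}
\begin{proof}
Write $w=v^*$. The claim is clear if $w$ is a seller, so suppose it is not. Let $v$ be any seller joined to $w$ by a directed path of $\pib$-tight arcs of the market. Then $\pi_v=\Gamma_{vw}\pi_w$. Since ties are broken in favour of sellers, $t_v/\pi_v<t_w/\pi_w$, and hence
\begin{equation}
\label{eq:gains-from-trade}
t_v<\Gamma_{vw}t_w .
\end{equation}
By Lemma~\ref{lemma:test}, $\phib$ decomposes into $\pib$-tight paths from sellers to buyers.

Suppose that $q_w<0$. Then $\Theta_w>0$, so $q_w<\bar q_w$. As $w$ is not short, it receives at least $\pi_w|q_w|$ units, and some seller $v$ sends at least a $1/\nu$ fraction of them. Thus $\pi_vq_v\geq b_v\geq\pi_w|q_w|/\nu$, that is, $\Gamma_{vw}q_v\geq|q_w|/\nu$. By \eqref{eq:gains-from-trade} and Lemma~\ref{lemma:bilateral}(ii), $\Theta_w\geq|q_w|/\nu$, as required.

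Suppose instead that $q_w=0$. It suffices to show that $\Theta_w>0$. Take a tight residual path from a seller to $w$. If it uses reverse arcs, the last of them ends at a node that lies on a path of the decomposition of $\phib$. So in any case some seller $v$ is joined to $w$ by a directed path of $\pib$-tight arcs of the market. Since $q_v>0$ and $q_w=0$, \eqref{eq:gains-from-trade} gives $\overline p_v\leq t_v<\Gamma_{vw}t_w=\Gamma_{vw}\underline p_w$. Hence $\theta_{vw}>0$ by Lemma~\ref{lemma:bilateral}(iii).
\end{proof}

When the test fails, the trial supplies have almost nothing to spare. The grid is fine enough for this to carry over to the equilibrium, which then cannot avoid the test's busiest arc.

\begin{lemma}
\label{lemma:fail}
If the test fails, then the arc returned is tight in every equilibrium with $\ssb\leq\bar{\qb}$.
\end{lemma}
\begin{proof}
Let $(\pb,\fb)$ be such an equilibrium, with numbers $\sigma_{vw}$ as in Lemma~\ref{lemma:paths}. Let $e=(x,y)$ be the arc returned. The support of $\phib$ has fewer than $\nu$ arcs and carries at least $T$ units in total, so $\varphi_e\geq T/\nu=4\nu$.

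Suppose that $e$ is not $\pb$-tight, and let $L\coloneqq\{v\in W\mid\rho_v\leq\rho_y\}$. By Observation~\ref{observation:ratios}, $e$ enters $L$ and no arc carrying $\phib$ leaves $L$. Hence
\begin{equation}
\label{eq:inflow}
-\sum_{v\in L}b_v\geq4\nu .
\end{equation}
Let $B$ be the set of buyers in $L$, and $D$ the set of close sellers in $L$. We claim that
\begin{equation}
\label{eq:buyer}
\pi_w|q_w|\leq1+(1+\eta)\sum_{v\in D}\pi_v\sigma_{vw}\qquad\text{for all }w\in B.
\end{equation}
We use Observation~\ref{observation:grid}, and the inequality $\Gamma_{vw}\pi_w\leq\pi_v$ for sellers $v$. There are two cases.

\begin{description}
\item[Case 1:] some $v$ is large for $w$. Then $v$ is a seller, and $M\pi_w\Theta_w\leq\pi_vq_v\leq T+1$. So $\pi_w|q_w|\leq2\nu(T+1)/M\leq1$.

\item[Case 2:] every $v$ with $\Gamma_{vw}>0$ is small for $w$ or a close seller. A node that is small for $w$ satisfies $\Gamma_{vw}\sigma_{vw}\leq\Gamma_{vw}s_v^+\leq\Theta_w/M$, and a close seller satisfies $s_v^+\leq(1+\eta)q_v$. Multiplying \eqref{eq:reach} by $\pi_w$ therefore gives
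\[
\Bigl(1-\frac\nu M\Bigr)\pi_w\Theta_w\leq(1+\eta)\sum_{v\text{ seller}}\pi_vq_v\leq(1+\eta)(T+\nu).
\]
So $\pi_w\Theta_w\leq2(T+\nu)\leq10\nu^2$.

If a close seller $v$ has $\sigma_{vw}>0$, then $\fb$ is positive along a path from $v$ to $w$. This path lies in $W$, so $\rho_v\leq\rho_w$ and $v\in D$. Since $s_w\leq\bar q_w\leq0$, it follows that
\[
\pi_w|\bar q_w|\leq\pi_w\sum_v\Gamma_{vw}\sigma_{vw}\leq\sum_{v\in D}\pi_v\sigma_{vw}+(\nu-1)\frac{\pi_w\Theta_w}M .
\]
Now use $|q_w|\leq(1+\eta)|\bar q_w|+\Theta_w/M$. The terms in $\Theta_w$ add up to at most $2\nu\pi_w\Theta_w/M\leq20\nu^3/M\leq1$, which proves \eqref{eq:buyer}.
\end{description}

By Lemma~\ref{lemma:test}(iv), each $w\in B$ has $-b_w\leq\pi_w|q_w|+1$. Each $v\in D$ has $\pi_v\sum_w\sigma_{vw}\leq\pi_vs_v^+\leq(1+\eta)(b_v+1)$. Summing \eqref{eq:buyer} over $B$ and using $(1+\eta)^2\leq1+3\eta$, we obtain
\[
-\sum_{w\in B}b_w\leq2|B|+(1+3\eta)\sum_{v\in D}(b_v+1)\leq\sum_{v\in D}b_v+2|B|+|D|+3\eta(T+\nu).
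\]
Here $2|B|+|D|\leq2\nu$ and $3\eta(T+\nu)=3(4\nu+1)/8<2\nu$. All nodes of $L$ outside $B\cup D$ have $b_v\geq0$. So $-\sum_{v\in L}b_v<4\nu$, contradicting \eqref{eq:inflow}.
\end{proof}

\begin{theorem}
\label{theorem:oracle}
In a conversion market with $\nu\geq2$ nodes, one can compute equilibrium prices, and the restriction of an equilibrium flow to the arcs between positively priced nodes, with $O(\nu^4\log\nu)$ queries and $O(\nu^9\log\nu)$ arithmetic operations and comparisons on real numbers.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{algorithm:round}. By Lemmas~\ref{lemma:pass-upper} and~\ref{lemma:pass-lower}, properties \ref{inv:upper} and \ref{inv:lower} are maintained, and at most $\sum_v|Q_v|=O(\nu^3\log\nu)$ tests pass. So the algorithm stops. It returns equilibrium prices or, by Lemma~\ref{lemma:fail}, an arc $e=(x,y)$ that is tight in some equilibrium.

In the latter case, substitute $p_x=\gamma_ep_y$ in the program of Observation~\ref{observation:program}. The minimum is unchanged, so every minimiser of the new program gives a minimiser of the old one. The new program belongs to a market in which $x$ is merged into $y$, with curve $\gamma_eS_x(\gamma_et)+S_y(t)$. The gains of arcs into $x$ are multiplied by $\gamma_e$, and those of arcs out of $x$ are divided by $\gamma_e$.

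We check that no cycle of gain above $1$ is created. A cycle that comes from an old cycle keeps its gain. One that comes from a path from $y$ to $x$ has the gain of the old cycle formed by that path and $e$. One that comes from a path from $x$ to $y$ has gain at most $\Gamma_{xy}/\gamma_e$, and $\gamma_e=\pi_x/\pi_y\geq\Gamma_{xy}$. Loops, and all but the best of any parallel arcs, give redundant constraints and are deleted. We thus have a conversion market with one node fewer. Its queries can be answered from the original curves, since a merged curve of merged curves is again a merged curve.

A market with one node has $\Theta=0$, so after at most $\nu$ runs we have equilibrium prices $\pb$ for the original market. Each run needs $O(\nu^3)$ queries to the original curves for the bilateral volumes, and at most one one-good auction per grid point. Each test computes $\pib$ at most $T+1$ times. One such computation, by the multiplicative Bellman--Ford algorithm, takes $O(\nu^3)$ operations, which also covers sending a unit and cancelling cycles. This gives the stated bounds.

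It remains to find the flow. The ends of a $\pb$-tight arc have prices that are both positive or both zero, and the equilibrium conditions on $\fb$ separate over the connected components of the tight arcs. In a component with positive prices, put $\psi_e\coloneqq p_vf_e$ for $e=(v,w)$. The conditions say that $\bm\psi$ is an ordinary non-negative flow whose net outflow at each node $v$ lies in the interval $p_vS_v(p_v)$. Such a flow exists by Observation~\ref{observation:program}, and a maximum-flow computation finds one in $O(\nu^5)$ operations \citep{EdmondsKarp1972}.
\end{proof}

\begin{corollary}
\label{corollary:oracle}
Consider an Arctic auction with a supply network and any continuous nondecreasing convex costs $C_v$, and let $\nu=|N|+|A|+m$. A competitive equilibrium exists, and can be computed exactly with $O(\nu^4\log\nu)$ supply queries and one-good auctions and $O(\nu^9\log\nu)$ operations on real numbers.
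\end{corollary}
\begin{proof}
Apply Theorem~\ref{theorem:oracle} to $\market$. Proposition~\ref{proposition:recovery} needs the flow only on arcs from goods to bids, and these nodes have positive prices.
\end{proof}

\section{Solving the Auction in Strongly Polynomial Time}
\label{section:strong}

Now let the auction have rational data, and let its supply curves be piecewise polynomial of degree $d$, with $K$ pieces in total. Let $\nu=|N|+|A|+m$. In this section, ``polynomially many'' means polynomially many in $\nu$, $K$ and $d$. A rational number is \emph{short} if it is written as a quotient of integers whose lengths are polynomial in the length of the input.

A one-good auction may return an irrational price, and a sum of many such prices can have exponential degree. But Algorithm~\ref{algorithm:round} never forms such a sum, so its comparisons can be decided by the following result.

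\begin{fact}[{\citealp[Theorem 1.1]{Renegar1992}}]
\label{fact:decision}
Fix $k$. Consider a prenex first-order sentence over the reals with $k$ variables, whose quantifier-free part is a Boolean function of the signs of $\ell\geq2$ integer polynomials of degree at most $\delta\geq2$. Its truth can be decided with $(\ell\delta)^{O(1)}$ arithmetic operations, comparisons and evaluations of the Boolean function. The number of bit operations outside these evaluations is polynomial in $\ell$, $\delta$ and the length of the coefficients.
\end{fact}

\begin{lemma}
\label{lemma:data}
In every market obtained from $\market$ by the contractions of Theorem~\ref{theorem:oracle}, the gains are short. Each curve has polynomially many short breakpoints, and between consecutive breakpoints it has the form $\zeta(t)-\beta/t$, where $\zeta$ is a polynomial of degree at most $d$. The number $\beta$ and the coefficients of $\zeta$ are short. All these data can be computed with polynomially many operations.
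\end{lemma}
\begin{proof}
A node of a contracted market is a set of nodes of $\market$, joined by a tree of contracted arcs. If its price is $t$, then each member $v$ has price $\omega_vt$, where $\omega_v$ is a product of fewer than $\nu$ original gains and their inverses. An arc that comes from the original arc $e=(v,w)$ has gain $\gamma_e\omega_w/\omega_v$. The node's curve is $\sum_v\omega_vS_v(\omega_vt)$. Its breakpoints, among which we count $0$ and the ceiling, are original breakpoints divided by weights. Between breakpoints, assets contribute polynomials of degree at most $d$, links contribute constants, and bids contribute $-\beta^j/t$ or $0$. So every number required is a sum of polynomially many products of polynomially many input numbers, small constants and their inverses. It is short even if fractions are not reduced.
\end{proof}

\begin{lemma}
\label{lemma:comparisons}
On each of these markets, Algorithm~\ref{algorithm:round} can be simulated with polynomially many arithmetic operations and comparisons on short rationals. If it returns prices, each is expressed as a short multiple of some $\underline p_w$.
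\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:data}, after clearing denominators, the relation $q\in S_v(t)$ is a quantifier-free formula in $(t,q)$. It has polynomially many atoms, of degree at most $d+2$ and with short integer coefficients.

Each of $\underline p_v$ and $\theta_{vw}$ is defined by a first-order formula with a bounded number of quantifiers and a bounded number of occurrences of these relations. (Saying that a number is the least with some property takes one further quantifier and a second copy of the property.) We store these numbers by their defining formulas. The other numbers that the algorithm uses, apart from short rationals such as $\Gamma_{vw}$, $\varphi_e$ and $b_v$, are as follows.
\begin{itemize}
\item Each $\Theta_w$ is zero or one of the $\theta_{vw}$, selected by pairwise comparisons.
\item Each grid point, and so each $q_v$, is a short multiple of a single bilateral volume.
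\item Each $t_v$ is the least solution of $q_v\in S_v(t)$, so it too has a defining formula of the above kind.
\item Each test price, and each intermediate Bellman--Ford label, is $(b_v+1)/(q_vg)$, where $g$ is the gain of a residual walk with polynomially many arcs. So it is a short rational divided by a single bilateral volume.
\item Each price in Observation~\ref{observation:no-trade} is a short multiple of a single $\underline p_w$, selected by pairwise comparisons.
\end{itemize}
Test prices are recomputed from \eqref{eq:test-prices} at each step, so these descriptions do not grow as the algorithm proceeds.

Each comparison made by the algorithm is between two of these numbers (possibly scaled by short rationals), or between $\pi_vq_v$ and an integer, or between $t_v/\pi_v$ and $t_w/\pi_w$. It is therefore a sentence with a bounded number of variables, with polynomially many atoms of degree $O(d+1)$, and with short coefficients. Fact~\ref{fact:decision} decides it within the stated bounds.
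\end{proof}

A real algebraic number is \emph{explicit} if it is given by the list of rational coefficients of a non-zero polynomial, together with an interval with rational endpoints in which it is that polynomial's only root.

\begin{theorem}
\label{theorem:main}
Consider Arctic auctions with rational data, a supply network, and supply curves that are piecewise polynomial of degree $d$, with $K$ pieces in total. An exact competitive equilibrium can be computed in strongly polynomial time: the number of arithmetic operations and comparisons is polynomial in $|N|$, $|A|$, $m$, $K$ and $d$, and all are performed on rationals of polynomial encoding length. Each price and quantity is returned as a rational function, with rational coefficients, of an explicit algebraic number of degree at most $d+1$.
\end{theorem}
\begin{proof}
Construct $\market$ and follow the proof of Theorem~\ref{theorem:oracle}. One run of Algorithm~\ref{algorithm:round} passes only an arc to the next. So by Lemmas~\ref{lemma:data} and~\ref{lemma:comparisons} we obtain equilibrium prices $\pb$ of $\market$ in strongly polynomial time. Each is a short multiple of some $\underline p_w$ of the last contracted market.

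Each such $\underline p_w$ can be made explicit. We locate it among the breakpoints of $S_w$ using Fact~\ref{fact:decision}. If it is a breakpoint, it is rational. Otherwise it lies in an open piece and is a root of $t\zeta(t)-\beta$, which has degree at most $d+1$. This polynomial is not zero, because $\underline p_w$ is the least zero of $S_w$. Its roots in the piece form an interval, by monotonicity, so there is only one.

Next we determine the $\pb$-tight arcs of $\market$, again by Fact~\ref{fact:decision}. Fix a connected component of tight arcs with positive prices. All its prices are short multiples of a single explicit number $\alpha$. After locating each price among its node's breakpoints, we can write the finite endpoints of the intervals $p_vS_v(p_v)$ as polynomials in $\alpha$ of degree at most $d+1$, with short coefficients.

The maximum-flow algorithm of \citet{EdmondsKarp1972} performs polynomially many additions, subtractions and comparisons. So every number it computes is an integer combination of these endpoints, with coefficients of polynomial length. We store it as a polynomial in $\alpha$ and find its sign by Fact~\ref{fact:decision}. Finally, $x^j_i=\psi_{ij}/p_i$ on tight arcs, and $x^j_i=0$ otherwise. By Proposition~\ref{proposition:recovery}, this is a competitive equilibrium.
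\end{proof}

\begin{corollary}
\label{corollary:quadratic}
Arctic auctions with rational data and nondecreasing convex piecewise-quadratic costs $C_v$, with or without links, can be solved exactly in strongly polynomial time. Each price and quantity returned has the form $c_0+c_1\sqrt{c_2}$ with $c_0,c_1,c_2$ rational. If the costs are piecewise linear, it is rational.
\end{corollary}
\begin{proof}
Combine Observation~\ref{observation:quadratic} with Theorem~\ref{theorem:main} for $d=1$ and $d=0$.
\end{proof}

The case of piecewise-linear costs and no links is the main result of \citet{BKL2026}.

\section{Algebraic Degree of Equilibria}
\label{section:degree}

Theorem~\ref{theorem:main} allows \emph{supply curves} of any degree. It cannot be extended to \emph{costs} of degree above two, even without links, because the output would be too long. Degree arguments of this kind are familiar from geometric optimisation \citep{Bajaj1988}. They do not rule out algorithms with a less explicit output.

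Let $c_1,\ldots,c_n$ be the first $n$ primes, and let $\xi\coloneqq\sum_i\sqrt{c_i}$. The numbers $\sqrt{c_i}$ generate a field of degree $2^n$ \citep{Besicovitch1940}. So $\xi$ has the $2^n$ distinct conjugates $\sum_i\pm\sqrt{c_i}$, and its degree is $2^n$.

\begin{proposition}
\label{proposition:cubic}
For every $n$ there is an Arctic auction with $n$ goods, one bid, separable convex cubic costs and rational data of length polynomial in $n$, in which every equilibrium price has algebraic degree at least $2^{n-1}$.
\end{proposition}
\begin{proof}
Let $C_i(z)=z^3/(3c_i)$ on $[0,c_i]$, and let the bid have budget $1$ and value $1$ for every good. At positive prices the auctioneer sells a positive amount of each good. The bid buys them all only if they have a common price $p\leq1$. The auctioneer then sells $\sqrt{c_ip}$ units of good $i$, so the bid spends $p^{3/2}\xi\leq1$. As $\xi>1$, we have $p<1$, and so the bid spends its whole budget. Hence $\xi^2=p^{-3}$. Since $\xi^2$ has degree at least $2^{n-1}$, so does $p$.
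\end{proof}

Our model charges for issuing an asset, but not for converting it. The last example shows why it does not allow quadratic charges on links. The cost in it is that of drawing all goods from one free asset in limited supply, through links that carry such charges.

\begin{example}
\label{example:link-costs}
There are goods $0,1,\ldots,n$. The auctioneer can sell at most $\bar z\coloneqq\sum_ic_i$ units in total, at cost $\sum_{i\geq1}y_i^2/2$. Bid $0$ has budget $\bar z+1$ and values only good $0$, at $1$. Bid $i\geq1$ has budget $c_i-\frac14$ and values only good $i$, at $c_i+1$.

In any equilibrium $p_0\geq1$, since otherwise bid $0$ demands more than $\bar z$ units. So the cap binds, with a multiplier $\mu\geq p_0$, and $y_i=(p_i-\mu)^+$ for $i\geq1$. The budget of bid $i$ gives $y_i(y_i+1)\leq c_i-\frac14$, that is, $y_i\leq\sqrt{c_i}-\frac12$. Hence $y_0>0$, which forces $\mu=p_0=1$. Then $p_i\leq y_i+1<c_i+1$, so bid $i$ spends its whole budget and $y_i=\sqrt{c_i}-\frac12$. Bid $0$ therefore receives $\bar z+n/2-\xi$ units, a number of degree $2^n$.
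\end{example}

\end{document}
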